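\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dwr}{\delta^{\mathrm{wR}}}
\newcommand{\dwor}{\delta^{\mathrm{woR}}}
\newcommand{\bs}{\boldsymbol{\sigma}}

\title{Differentially Private SGD with Replacement:\\ A Sharp Noise Penalty that Stays Bounded as Minibatches Grow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private stochastic gradient descent (DP-SGD) can draw fixed-size minibatches without replacement (FSwoR) or with replacement (FSwR). Under R\'enyi differential privacy (RDP) the two are far apart: FSwR has a phase transition, and the noise needed to avoid it grows without bound with the minibatch size. We ask how much extra noise replacement requires for $(\epsilon,\delta)$-DP, and we find the optimal factor. For minibatch size $B$ and dataset size $N$ it is
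\[
\rho(\epsilon)=\frac{\log\left(1+(N/B)(e^\epsilon-1)\right)}{\log\left(1+N(e^{\epsilon/B}-1)\right)}\leq\frac{\epsilon}{\log(1+\epsilon)}\,.
\]
If FSwoR is $(\epsilon,\delta)$-DP under add/remove adjacency and $\delta\leq\min\{\epsilon,1\}/25$, then FSwR with $\rho(\epsilon)$ times the noise is $(\epsilon,4\delta)$-DP, for any number of steps and any noise schedule. For one step there is no loss in $\delta$. These bounds hold for all rotation-invariant log-concave noise. For Gaussian noise no smaller factor works, even if $4$ is replaced by any other constant. Under replace-one adjacency the same results hold relative to the standard dominating-pair accountant for FSwoR. As an application, we remove the factor $\sqrt{2-2/e}$ from the asymptotic privacy guarantee of the private bootstrap.
\end{abstract}

\section{Introduction}

DP-SGD \citep{abadi2016deep} protects its training data by adding noise to clipped gradients computed on random minibatches. The privacy guarantee depends on how the minibatches are drawn. Sampling with replacement is the simplest way to obtain minibatches of a fixed size. It underlies the weighted samplers used for imbalanced classes, and when the minibatch is as large as the dataset it is the bootstrap. Its drawback is that one record can be drawn several times in a single step.

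\citet{birrell2024} quantified this drawback in terms of RDP \citep{mironov2017}. They found that the RDP of FSwR undergoes a phase transition. It follows that of FSwoR up to a critical order and then rises steeply, and the critical order falls as $B$ grows, even when the sampling rate $q=B/N$ is fixed. They concluded that an RDP guarantee calls for far smaller minibatches under replacement. Guarantees are ultimately reported as $(\epsilon,\delta)$-DP, however, which raises the following question. \emph{By what factor must the noise be increased so that FSwR meets the $(\epsilon,\delta)$ target that FSwoR meets?} RDP suggests that this factor diverges with $B$. We show that it is at most $1+\epsilon/2$, up to a constant factor in $\delta$, and we determine its best value.

In this work, (1) we prove that one step of FSwR with $\rho(\epsilon)$ times the noise satisfies every $(\epsilon,\delta)$ guarantee of one step of FSwoR, under both add/remove and replace-one adjacency. (2) We extend this comparison to any number of adaptive steps at the cost of a factor $4$ in $\delta$. The extension uses a converse to composition that holds for arbitrary mechanisms. (3) We prove that $\rho(\epsilon)$ is optimal for every $B$, $N$, and $\epsilon$. (4) Under replace-one adjacency, where the existing bounds for FSwR are not tight, we obtain the exact asymptotic privacy of the private bootstrap.

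\section{Background and Related Work}

\citet{bun2015} proved an amplification lemma for sampling with replacement by averaging group privacy bounds over the binomial multiplicity of the differing record. \citet{balle2018} introduced advanced joint convexity and used it to bound one step of FSwR in terms of the group privacy profiles of the base mechanism. Our decomposition in Lemma \ref{lemma:decomp} combines these two ideas. \citet{wang2022} developed a related bound in the $f$-DP framework of \citet{dong2022} and composed it over many bootstrap samples.

For Gaussian noise, the privacy of FSwR under add/remove adjacency can be evaluated numerically with the mixture-of-Gaussians method of \citet{choquette2024}. Such a computation treats one parameter setting at a time, and it gives no uniform comparison with FSwoR. Under replace-one adjacency, \citet{schuchardt2024} proved that a pair of Gaussian mixtures proposed by \citet{koskela2020} dominates FSwR. We compare with these replace-one bounds in Section \ref{sec:comparison}.

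FSwoR is better understood. Its exact privacy under add/remove adjacency is given by a dominating pair \citep{zhu2022,lebeda2024}. Under replace-one adjacency the standard accountant composes a symmetrized pair \citep{dong2022,zhu2022}. That accountant is exact for one step, but \citet{bok2026} showed that it can be loose over many steps. To our knowledge, the optimal noise factor between FSwR and FSwoR was not previously known, even for one step.

We use the following definitions.

\begin{definition}[$(\epsilon,\delta)$-DP and domination]
The hockey-stick divergence is
\begin{equation}
H_\gamma(P\|Q)\coloneqq\int(dP-\gamma\,dQ)_+=\sup_{0\leq\varphi\leq1}\left\{E_P[\varphi]-\gamma E_Q[\varphi]\right\}.
\end{equation}
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $H_{e^\epsilon}(\mathcal M(D)\|\mathcal M(D'))\leq\delta$ for all adjacent $D,D'$. A pair $(P,Q)$ dominates a pair $(U,V)$ if $H_\gamma(U\|V)\leq H_\gamma(P\|Q)$ and $H_\gamma(V\|U)\leq H_\gamma(Q\|P)$ for all $\gamma\geq1$.
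\end{definition}

Since $H_\gamma(P\|Q)=1-\gamma+\gamma H_{1/\gamma}(Q\|P)$, this is the notion of domination in \citet{zhu2022}. We use their composition theorem (Theorem 10): if $(P_t,Q_t)$ dominates the conditional laws of step $t$ under $D$ and $D'$ for every history, then $(\otimes_tP_t,\otimes_tQ_t)$ dominates the laws of the whole trajectory.

Under replace-one adjacency both datasets have $N\geq2$ records and $1\leq B\leq N$. Under add/remove adjacency they have $N$ and $N-1$ records, in either order, and $1\leq B<N$.

\section{$(\epsilon,\delta)$-DP Bounds for SGD with Replacement}

This section states the upper bounds for one step (Theorem \ref{thm:one}) and for $T$ steps (Theorems \ref{thm:T} and \ref{thm:main}), followed by the matching lower bound (Theorem \ref{thm:lower}). The proofs are in the appendices.

\subsection{Definitions and Reference Bounds}\label{sec:setup}

We consider the mechanism that releases all iterates of
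\begin{equation}\label{eq:update}
\Theta_{t+1}=\Theta_t-\frac{\eta_t}{B}\left(\sum_{j=1}^B\mathrm{Clip}\big(\nabla_\theta\mathcal L(\Theta_t,D_{I_{t,j}})\big)+C\sigma_t\xi_t\right),\qquad t=0,\dots,T-1\,.
\end{equation}
Here $\Theta_0$ does not depend on the data, $\eta_t>0$, and $\mathrm{Clip}$ projects onto the Euclidean ball of radius $C$. The indices $I_{t,1},\dots,I_{t,B}$ are drawn uniformly, with or without replacement, and independently across steps. The $\xi_t$ are independent noise vectors with density $f$ on $\mathbb R^d$. We assume that $f$ is log-concave and invariant under orthogonal maps. DP-SGD is the case where $f$ is the standard Gaussian density. For a noise schedule $\bs=(\sigma_0,\dots,\sigma_{T-1})$, let $\dwr(\epsilon;\bs)$ be the least $\delta$ such that FSwR is $(\epsilon,\delta)$-DP for every loss $\mathcal L$.

Write $f_r$ for the translate of $f$ by $re_1$, and define
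\begin{equation}
g(r,s)\coloneqq H_{e^s}(f_r\|f_0)=H_{e^s}(f_0\|f_r)\,.
\end{equation}
For Gaussian noise, $g(r,s)=\Phi(r/2-s/r)-e^s\Phi(-r/2-s/r)$, where $\Phi$ is the standard normal distribution function \citep{ballewang2018}. With $q=B/N$, define
\begin{equation}\label{eq:rho}
u(\epsilon)\coloneqq\log\big(1+N(e^{\epsilon/B}-1)\big)\,,\qquad
v(\epsilon)\coloneqq\log\Big(1+\frac{e^\epsilon-1}{q}\Big)\,,\qquad
\rho(\epsilon)\coloneqq\frac{v(\epsilon)}{u(\epsilon)}\,.
\end{equation}
We show in Appendix \ref{app:rho} that $\rho$ is nondecreasing and that
\begin{equation}\label{eq:rho_bounds}
1\leq\rho(\epsilon)\leq\frac{\log(1+(e^\epsilon-1)/q)}{\log(1+\epsilon/q)}\leq\frac{\epsilon}{\log(1+\epsilon)}\leq1+\frac\epsilon2\,.
\end{equation}

We next recall the privacy of FSwoR \citep{balle2018,zhu2022,lebeda2024}. Under either adjacency relation, the exact one-step privacy curve for $\epsilon\geq0$ is
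\begin{equation}\label{eq:h}
h(\epsilon;\sigma)\coloneqq H_{e^\epsilon}\big((1-q)f_0+qf_{2/\sigma}\,\big\|\,f_0\big)=q\,g\big(2/\sigma,v(\epsilon)\big)\,.
\end{equation}
It is attained on the \emph{antipodal instance}, in which the differing record of $D$ always has gradient $Ce_1$, and every other record of $D$ and every record of $D'$ has gradient $-Ce_1$. Step $t$ is dominated by a \emph{reference pair} $(P_t,Q_t)$, defined as follows.
\begin{itemize}
\item Under add/remove adjacency, with the larger dataset first, $P_t=(1-q)f_0+qf_{2/\sigma_t}$ and $Q_t=f_0$.
\item Under replace-one adjacency it is the symmetrized pair, for which $H_{e^s}(P_t\|Q_t)=H_{e^s}(Q_t\|P_t)=h(s;\sigma_t)$ for all $s\geq0$. Appendix \ref{app:T} recalls its construction.
\end{itemize}
The resulting $T$-step guarantee for FSwoR is
\begin{equation}\label{eq:dwor}
\dwor(\epsilon;\bs)\coloneqq\max\big\{H_{e^\epsilon}(\otimes_tP_t\|\otimes_tQ_t),\,H_{e^\epsilon}(\otimes_tQ_t\|\otimes_tP_t)\big\}\,.
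\end{equation}
Under add/remove adjacency the antipodal instance attains \eqref{eq:dwor}, so $\dwor$ is the exact privacy curve of FSwoR. Under replace-one adjacency $\dwor$ is the output of the standard accountant, which is exact for $T=1$ and an upper bound in general.

\subsection{FSwR Upper Bounds}

\subsubsection{One Step}

The origin of \eqref{eq:rho} is easiest to see for one-dimensional Laplace noise and $\delta=0$. One step of FSwoR is then $(\epsilon,0)$-DP exactly when $2/\sigma\leq v(\epsilon)$. For FSwR, the likelihood ratio on the antipodal instance reaches $(1+(e^{2/\sigma}-1)/N)^B$, so $(\epsilon,0)$-DP requires $2/\sigma\leq u(\epsilon)$. The ratio of these thresholds is $\rho(\epsilon)$. Our first result shows that no other choice of $\delta$ or $f$ gives a larger ratio.

\begin{theorem}[One-step FSwR Upper Bound]\label{thm:one}
Let $T=1$. Under either adjacency relation, for all $\epsilon>0$ and $\sigma>0$,
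\begin{equation}
\dwr\big(\epsilon;\rho(\epsilon)\sigma\big)\leq h(\epsilon;\sigma)\,.
\end{equation}
\end{theorem}

The proof, in Appendix \ref{app:one}, has two steps. We first split the divergence according to the multiplicity $n$ of the differing record, so that the $n$th term has $n$ times the sensitivity and also $n$ times the privacy level. We then recombine the terms by Jensen's inequality. This works because, when the sensitivity is proportional to the level $s$, the privacy curve of log-concave noise is concave in $e^s$.

\subsubsection{$T$ Steps}

Theorem \ref{thm:one} cannot be composed directly. Domination is a statement about all privacy levels, and a noise factor $\rho(\tau)$ controls only the levels up to $\tau$. In Appendix \ref{app:T} we charge the higher levels to a failure probability.

\begin{theorem}[$T$-step FSwR Upper Bound]\label{thm:T}
Under either adjacency relation, for every schedule $\bs$ and all $\epsilon\geq0$, $\tau>0$, and $c\geq\rho(\tau)$,
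\begin{equation}\label{eq:T}
\dwr(\epsilon;c\bs)\leq\dwor(\epsilon;\bs)+\sum_{t=0}^{T-1}h(\tau;\sigma_t)\,.
\end{equation}
\end{theorem}

To make \eqref{eq:T} uniform in $T$, we bound the sum by the first term. The following result, proved in Appendix \ref{app:converse}, does this for arbitrary distributions.

\begin{theorem}[Converse to Composition]\label{thm:converse}
Let $(P_t,Q_t)$ be finitely many pairs of probability distributions and let $\epsilon>0$. If $H_{e^\epsilon}(\otimes_tP_t\|\otimes_tQ_t)\leq\delta\leq\min\{\epsilon,1\}/25$, then
\begin{equation}
\sum_tH_{e^\epsilon}(P_t\|Q_t)\leq3\delta\,.
\end{equation}
\end{theorem}

Some restriction on $\delta$ is needed here, because at $\epsilon=0$ the divergence of $T$ small Gaussian shifts grows like $\sqrt T$ while the sum grows like $T$.

Under both adjacency relations we have $H_{e^\epsilon}(P_t\|Q_t)=h(\epsilon;\sigma_t)$ for the reference pairs. Taking $\tau=\epsilon$ in Theorem \ref{thm:T} and applying Theorem \ref{thm:converse} therefore gives our main result.

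\begin{theorem}[Noise Penalty of Replacement]\label{thm:main}
Let $\epsilon>0$ and $\delta\leq\min\{\epsilon,1\}/25$. Under either adjacency relation, for all $B$, $N$, $T$, and $\bs$,
\begin{equation}
\dwor(\epsilon;\bs)\leq\delta\quad\Longrightarrow\quad\dwr\big(\epsilon;\rho(\epsilon)\bs\big)\leq4\delta\,.
\end{equation}
\end{theorem}

Under add/remove adjacency the hypothesis says exactly that FSwoR is $(\epsilon,\delta)$-DP for every loss. It can therefore be verified by any valid FSwoR accountant, including an RDP accountant.

\begin{remark}[Weighted samplers]
Suppose the $B$ draws are i.i.d.\ from a data-dependent law that changes by at most $p\leq1/B$ in total variation between adjacent datasets. The two laws then have the form \eqref{eq:draw}, which is all that the replace-one proofs use. Hence Theorems \ref{thm:one}, \ref{thm:T}, and \ref{thm:main} hold with $N$ replaced by $1/p$ and with the symmetrized reference pair. For example, consider a sampler that picks one of $k$ classes uniformly and then picks a uniform record of that class. If every class has at least $m$ records, adding a record changes this law by at most $1/(km)$.
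\end{remark}

\subsection{FSwR Lower Bound}

In Appendix \ref{app:lower} we show that the factor $\rho(\epsilon)$ cannot be reduced for DP-SGD, whatever constant is allowed in place of $4$.

\begin{theorem}[Optimality of $\rho$]\label{thm:lower}
Let the noise be Gaussian. Fix $B$, $N$, $T$, $\epsilon>0$, either adjacency relation, and $0<c<\rho(\epsilon)$. There is a sequence of schedules along which
\begin{equation}
\dwor(\epsilon;\bs)\to0\qquad\text{and}\qquad\frac{\dwr(\epsilon;c\bs)}{\dwor(\epsilon;\bs)}\to\infty\,.
\end{equation}
\end{theorem}

As $B=N\to\infty$ we have $\rho(\epsilon)\to\epsilon/\log(1+\epsilon)$. Together with \eqref{eq:rho_bounds}, this shows that $\epsilon/\log(1+\epsilon)$ is the optimal factor that depends on $\epsilon$ alone. The extremal schedules spend almost all of the privacy budget on one step. When the budget is spread over many steps, Theorem \ref{thm:T} with $\tau<\epsilon$ can give a much smaller factor, as we illustrate next.

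\subsection{Comparison with \citet{birrell2024}}

Take Gaussian noise with $\sigma_t=\sigma$ and add/remove adjacency. By keeping only the event that all $B$ draws select the differing record, \citet[Appendix D.2]{birrell2024} show that the order-$\alpha$ RDP parameter of FSwR satisfies
\begin{equation}\label{eq:birrell}
\epsilon'(\alpha)\geq\frac{\alpha B}{\alpha-1}\left(\frac{2B(\alpha-1)}{\sigma^2}-\log N\right),
\end{equation}
already after one step. Suppose that $(\epsilon,\delta)$-DP is certified through the conversion $\epsilon=\epsilon'(\alpha)+\log(1/\delta)/(\alpha-1)$ of \citet{mironov2017}. Then $\alpha-1\geq\log(1/\delta)/\epsilon$, and the parenthesis in \eqref{eq:birrell} is at most $\epsilon/B$. Even an exact RDP accountant therefore needs
\begin{equation}\label{eq:rdp_noise}
\sigma^2\geq\frac{2B\log(1/\delta)}{\epsilon\,(\log N+\epsilon/B)}\,.
\end{equation}
For fixed $q$, $T$, $\epsilon$, and $\delta$, this noise level grows like $\sqrt{B/\log B}$. The noise level supplied by Theorem \ref{thm:main} stays bounded.

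The two results are consistent because $e^{(\alpha-1)D_\alpha(P\|Q)}=\alpha(\alpha-1)\int_0^\infty\gamma^{\alpha-2}H_\gamma(P\|Q)\,d\gamma$ for $P\ll Q$. A R\'enyi divergence $D_\alpha$ thus gives large weight to very high privacy levels, where the penalty $\rho$ approaches $B$.

Consider the CIFAR10 setting of \citet{birrell2024}, with $B=120$, $N=50{,}000$, $\sigma=6$, and 250 epochs ($T=104{,}167$). The event behind \eqref{eq:birrell} has probability $N^{-B}<10^{-563}$. Choose $\tau$ so that $v(\tau)=2.5$, that is, $\tau\approx0.02648$. Then \eqref{eq:rho_bounds} gives $\rho(\tau)<1.005$, and the sum in \eqref{eq:T} is at most $Tq\,\Phi(-22/3)<3\times10^{-11}$. Hence, under either adjacency relation,
\begin{equation}
\dwr(\epsilon;6.03)\leq\dwor(\epsilon;6)+3\times10^{-11}\qquad\text{for all }\epsilon\geq0\,.
\end{equation}
At $\delta=10^{-5}$ under add/remove adjacency, the conversion above gives $\epsilon\approx1.3$ for FSwoR, and this guarantee transfers to FSwR with half a percent more noise. When the same conversion is applied directly to FSwR at $\sigma=6.03$, it cannot give $\epsilon<6.9$, by \eqref{eq:rdp_noise}.

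\section{Comparison with Existing Replace-one Bounds}\label{sec:comparison}

In this section the noise is Gaussian and $r=2/\sigma$. Here and in the appendices, $p=1/N$ and
\begin{equation}
a_n\coloneqq\binom Bnp^n(1-p)^{B-n}\,,\qquad n=0,\dots,B\,.
\end{equation}

\subsection{One-step Comparison}

The FSwR bound of \citet{balle2018} is $\sum_na_ng(nr,\widetilde v)$, where $\widetilde v=\log(1+(e^\epsilon-1)/(1-a_0))$. It uses the same level $\widetilde v$ for every multiplicity. Since $\log g(r,s)\sim-s^2/(2r^2)$ as $r\to0$, the term $n=B$ dominates for small $\delta$. As $\delta\to0$, that bound requires $Bu(\epsilon)/\widetilde v$ times as much noise as Theorem \ref{thm:one}. This ratio grows linearly in $B$ for fixed $q$ and $\epsilon$. The noise level of Theorem \ref{thm:one} is exact in the same limit, by \eqref{eq:lower_exp}.

\subsection{Comparison on the Private Bootstrap}

A mechanism is $r$-GDP if it is dominated by $(\mathcal N(r,1),\mathcal N(0,1))$ \citep{dong2022}. The private bootstrap applies an $r$-GDP mechanism to each of $T$ independent samples drawn with replacement, with $B=N$. For $r=\mu/\sqrt T$, \citet{wang2022} showed that the result is asymptotically $\sqrt{2-2/e}\,\mu$-GDP. The pair of \citet{koskela2020} and \citet{schuchardt2024} consists of the mixtures $\sum_na_n\mathcal N(\pm nr,1)$. Their means differ by $2r$, so that pair gives no better than $2\mu$-GDP in this limit. Our method gives the optimal constant; see Appendix \ref{app:boot}.

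\begin{corollary}[Private Bootstrap]\label{cor:boot}
Let $\delta_T(\epsilon)$ be the worst-case privacy curve, under replace-one adjacency, of $T$ adaptively chosen $r$-GDP mechanisms applied to independent bootstrap samples. For all $\epsilon\geq0$ and $\tau>0$,
\begin{equation}\label{eq:boot}
\delta_T(\epsilon)\leq g\big(r'\sqrt T,\epsilon\big)+T\,g(r',\tau)\,,\qquad r'\coloneqq\frac{\tau}{\log(1+\tau)}\,r\,.
\end{equation}
If $r=\mu/\sqrt T$ with $\mu>0$ fixed, then $\delta_T(\epsilon)\to g(\mu,\epsilon)$ as $T\to\infty$. That is, the exact asymptotic guarantee is $\mu$-GDP.
\end{corollary}

\section{Conclusion}

Sampling with replacement can require unboundedly more noise than sampling without replacement when privacy is measured by RDP. For $(\epsilon,\delta)$-DP with small $\delta$, we showed that the optimal worst-case factor is $\rho(\epsilon)\leq\epsilon/\log(1+\epsilon)$, up to a constant in $\delta$. Large minibatches can therefore be drawn with replacement, and their noise can be calibrated with an FSwoR accountant and a closed-form correction. We leave two refinements open. We do not know the best constant in place of $4$ in Theorem \ref{thm:main}. Also, under replace-one adjacency with $T>1$, our comparison is with the standard FSwoR accountant, and we do not know whether it holds for the exact FSwoR curve.

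\appendix

\section{Proof of Theorem \ref{thm:one}: One-step FSwR Upper Bound}\label{app:one}

\subsection{A Concavity Property of Log-concave Noise}

\begin{lemma}\label{lemma:concave}
(a) For each $s\geq0$, $g(r,s)$ is nondecreasing in $r\geq0$.

(b) For each $\lambda>0$, the function $G_\lambda(x)\coloneqq g(\lambda\log x,\log x)$ is concave on $[1,\infty)$, and $G_\lambda(1)=0$.
\end{lemma}

\begin{proof}
The restriction of $f$ to any line parallel to $e_1$ is log-concave, and both claims are preserved by integrating over such lines. We may therefore assume that $f$ is an integrable log-concave function on $\mathbb R$ and that
\[
g(r,s)=\int\big(f(y)-e^sf(y-r)\big)_+\,dy\,.
\]

(a) By log-concavity, $f(y-r)/f(y)$ is nondecreasing on the interval where $f>0$. To the left of that interval, both $f(y)$ and $f(y-r)$ vanish. Hence
\[
g(r,s)=\sup_z\left\{\int_{-\infty}^zf-e^s\int_{-\infty}^{z-r}f\right\},
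\]
which is nondecreasing in $r$.

(b) Put $\widetilde f(y)=e^{-y/\lambda}f(y)$. This function is log-concave, so each level set $J_z=\{\widetilde f>z\}$ with $z>0$ is an interval. For $r=\lambda\log x$ we have $xf(y-r)=e^{y/\lambda}\widetilde f(y-r)$, and therefore
\[
G_\lambda(x)=\int e^{y/\lambda}\big(\widetilde f(y)-\widetilde f(y-r)\big)_+\,dy
=\int_0^\infty\int_{J_z\setminus(J_z+r)}e^{y/\lambda}\,dy\,dz\,.
\]
The inner integral vanishes if $J_z$ is empty or unbounded below. Otherwise, if $J_z$ has endpoints $a\leq b$, it equals
\[
\int_a^{\min\{a+r,b\}}e^{y/\lambda}\,dy=\lambda\left(\min\{xe^{a/\lambda},e^{b/\lambda}\}-e^{a/\lambda}\right).
\]
This expression is concave in $x$ and vanishes at $x=1$.
\end{proof}

\subsection{Decomposition by Multiplicity}

Fix the current iterate, and let $\mathcal K(b)$ be the law of the next iterate when the minibatch is the tuple of records $b$. Changing $n$ entries of $b$ moves the sum in \eqref{eq:update} by at most $2Cn$. By rotation invariance and Lemma \ref{lemma:concave}(a), at noise level $\sigma$ and for any $r\geq2/\sigma$,
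\begin{equation}\label{eq:group}
H_{e^s}\big(\mathcal K(b)\|\mathcal K(b')\big)\leq g(nr,s)\qquad\text{if $s\geq0$ and $b,b'$ differ in at most $n$ entries.}
\end{equation}
This is the only property of $\mathcal K$ that we use.

The laws of a single draw from two adjacent datasets can be written as
\begin{equation}\label{eq:draw}
(1-p)\zeta+p\chi\qquad\text{and}\qquad(1-p)\zeta+p\chi'\,,
\end{equation}
where $\zeta$ is uniform on the $N-1$ shared records. Under replace-one adjacency, $\chi$ and $\chi'$ are point masses. Under add/remove adjacency, one of them is a point mass and the other equals $\zeta$. Let $U$ and $V$ be the output laws of $\mathcal K$ on $B$ independent draws from the first and second law in \eqref{eq:draw}, respectively. Define
\[
M(u)\coloneqq(1-p+pe^u)^B=\sum_na_ne^{nu}\,.
\]

\begin{lemma}\label{lemma:decomp}
Assume \eqref{eq:group}, and let $\zeta,\chi,\chi'$ be any probability distributions. For every $u>0$,
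\begin{equation}\label{eq:decomp1}
\int\big(dU-M(u)\,dV\big)_+\leq\sum_na_n\,g(nr,nu)\,.
\end{equation}
If $\chi'=\zeta$, then also
\begin{equation}\label{eq:decomp2}
\int\big(M(-u)\,dV-dU\big)_+\leq\sum_na_n\,e^{-nu}g(nr,nu)\,.
\end{equation}
\end{lemma}

\begin{proof}
For $A\subset\{1,\dots,B\}$, put $w_A=p^{|A|}(1-p)^{B-|A|}$. Let $K_A^\omega$ be the output law when the entries are independent, with law $\omega$ in $A$ and law $\zeta$ outside $A$. For any $\omega,\omega'$ we can couple the two minibatches to agree outside $A$. Joint convexity of $H_\gamma$ and \eqref{eq:group} then give
\begin{equation}\label{eq:KA}
H_{e^s}\big(K_A^\omega\|K_A^{\omega'}\big)\leq g(|A|r,s)\,.
\end{equation}
Expanding the product measure gives $U=\sum_Aw_AK_A^\chi$.

We now apply the identity behind advanced joint convexity \citep{balle2018} to each draw separately. Let $m=1-p+pe^u$, $\beta=me^{-u}\in[0,1]$, and $\omega=\beta\chi'+(1-\beta)\zeta$. Since $e^u-m=(1-p)(e^u-1)$, we have
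\[
m\big((1-p)\zeta+p\chi'\big)=(1-p)\zeta+pe^u\omega\,.
\]
Taking $B$-fold products gives $M(u)V=\sum_Aw_Ae^{|A|u}K_A^\omega$, and hence
\[
U-M(u)V=\sum_Aw_A\big(K_A^\chi-e^{|A|u}K_A^\omega\big)\,.
\]
Subadditivity of the positive part and \eqref{eq:KA} prove \eqref{eq:decomp1}.

If $\chi'=\zeta$, then $V=K_A^\zeta$ for every $A$. Thus
\[
M(-u)V-U=\sum_Aw_Ae^{-|A|u}\big(K_A^\zeta-e^{|A|u}K_A^\chi\big)\,,
\]
and \eqref{eq:decomp2} follows in the same way.
\end{proof}

\subsection{Recombining the Multiplicities}

We have $\sum_{n\geq1}a_n\leq\sum_nna_n=q$. Therefore
\[
\widetilde a_n\coloneqq a_n/q\quad(n\geq1)\,,\qquad\widetilde a_0\coloneqq1-\sum_{n\geq1}\widetilde a_n
\]
defines a probability distribution with mean $1$. Its cumulant generating function $\kappa(u)\coloneqq\log\sum_n\widetilde a_ne^{nu}$ satisfies
\begin{equation}\label{eq:kappa}
M(u)=1-q+qe^{\kappa(u)}\,,\qquad u\in\mathbb R\,.
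\end{equation}
By \eqref{eq:rho} we have $M(u(s))=e^s$, and hence $\kappa(u(s))=v(s)$.

\begin{lemma}\label{lemma:onestep}
In the setting of Lemma \ref{lemma:decomp}, for every $s>0$,
\begin{equation}\label{eq:forward}
\max\big\{H_{e^s}(U\|V),\,H_{e^s}(V\|U)\big\}\leq q\,g\big(\rho(s)r,v(s)\big)\,.
\end{equation}
If $\chi'=\zeta$, then for every $\gamma>1$,
\begin{equation}\label{eq:reverse}
H_\gamma(V\|U)\leq H_\gamma\big(f_0\,\|\,(1-q)f_0+qf_r\big)\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $u=u(s)$ and $G=G_{r/u}$, so that $g(nr,nu)=G(e^{nu})$. By \eqref{eq:decomp1}, the identity $G(1)=0$, and Jensen's inequality,
\[
H_{e^s}(U\|V)\leq q\sum_n\widetilde a_nG(e^{nu})\leq q\,G\big(e^{\kappa(u)}\big)=q\,g\big(\rho(s)r,v(s)\big)\,.
\]
Exchanging $\chi$ and $\chi'$ gives the other half of \eqref{eq:forward}.

Now let $\chi'=\zeta$. Then $U\geq a_0V$, so $H_\gamma(V\|U)=0$ for $\gamma\geq1/a_0$. Every $\gamma\in(1,1/a_0)$ equals $1/M(-u)$ for some $u>0$. For this $u$, let $G=G_{r/u}$ and $G^*(x)=xG(1/x)$. The function $G^*$ is concave on $(0,1]$, being a section of the perspective of $G$, and $G^*(1)=0$. Put $w=-\kappa(-u)$. Since $\widetilde a$ has mean $1$, we have $0<w\leq u$. By \eqref{eq:decomp2}, Jensen's inequality, and Lemma \ref{lemma:concave}(a),
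\[
\gamma^{-1}H_\gamma(V\|U)\leq q\sum_n\widetilde a_nG^*(e^{-nu})\leq q\,G^*(e^{-w})=qe^{-w}g(rw/u,w)\leq qe^{-w}g(r,w)\,.
\]
Finally, \eqref{eq:kappa} gives $\gamma^{-1}=1-q+qe^{-w}$, and so
\[
\gamma^{-1}H_\gamma\big(f_0\,\|\,(1-q)f_0+qf_r\big)=q\int(e^{-w}f_0-f_r)_+=qe^{-w}g(r,w)\,.\qedhere
\]
\end{proof}

At noise level $\rho(\epsilon)\sigma$, the bound \eqref{eq:group} holds with $r=2/(\rho(\epsilon)\sigma)$. With this $r$ and $s=\epsilon$, the right-hand side of \eqref{eq:forward} equals $h(\epsilon;\sigma)$. This proves Theorem \ref{thm:one}.

\subsection{Properties of $\rho$}\label{app:rho}

We have $\rho(s)=\kappa(u)/u$ at $u=u(s)$, and $u(s)$ is increasing in $s$. The function $\kappa$ is convex with $\kappa(0)=0$ and $\kappa'(0)=1$. Hence $\rho$ is nondecreasing and at least $1$. It tends to $B$ as $s\to\infty$, because $\widetilde a_B>0$.

The second inequality in \eqref{eq:rho_bounds} follows from $N(e^{\epsilon/B}-1)\geq\epsilon/q$.

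For the third, let $\ell(y)=\log\log(1+e^y)$. Its derivative is $x/((1+x)\log(1+x))$ at $x=e^y$. This is decreasing in $x$, because $(1+x)\log(1+x)$ is convex and vanishes at $0$. Thus $\ell$ is concave. Since $e^\epsilon-1\geq\epsilon$, the difference $\ell(\log(e^\epsilon-1)-\log q)-\ell(\log\epsilon-\log q)$ is nondecreasing in $q$, and so it is largest at $q=1$.

The last inequality is equivalent to $\log(1+\epsilon)\geq2\epsilon/(2+\epsilon)$.

\section{Proof of Theorem \ref{thm:T}: $T$-step FSwR Upper Bound}\label{app:T}

We first recall the construction of the symmetrized pair. Let $P=(1-q)f_0+qf_r$, $Q=f_0$, and $E=\{f_r>f_0\}$, with $r=2/\sigma_t$. The reflection that exchanges $f_0$ and $f_r$ maps $E$ to a disjoint set, so $P(E)+Q(E)\leq\int_E(f_r+f_0)\leq1$. Take two copies of $E$ and one extra point. Use the densities $(P,Q)$ on the first copy and $(Q,P)$ on the second, and put the remaining mass of both measures at the extra point. For $s\geq0$, both hockey-stick divergences of this pair equal $h(s;\sigma_t)$.

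Now fix adjacent datasets, with the larger one first in the add/remove case. Fix a step $t$ and a history, and let $U,V$ be the conditional laws of the next FSwR iterate at noise level $c\sigma_t$. Since $c\geq\rho(\tau)\geq1$, the bound \eqref{eq:group} holds with $r=2/(\rho(\tau)\sigma_t)$, and also with $r=2/\sigma_t$. Put $h_t=h(\tau;\sigma_t)$.

For $0<s\leq\tau$ we have $\rho(s)\leq\rho(\tau)$. By \eqref{eq:forward} and Lemma \ref{lemma:concave}(a), both $H_{e^s}(U\|V)$ and $H_{e^s}(V\|U)$ are then at most $h(s;\sigma_t)$. For $s>\tau$ both are at most $h_t$, because $H_\gamma$ is nonincreasing in $\gamma$. Under add/remove adjacency, \eqref{eq:reverse} with $r=2/\sigma_t$ gives in addition $H_\gamma(V\|U)\leq H_\gamma(Q_t\|P_t)$. Under either relation we therefore have
\begin{equation}\label{eq:flat}
H_\gamma(U\|V)\leq\max\{H_\gamma(P_t\|Q_t),h_t\}\,,\qquad H_\gamma(V\|U)\leq\max\{H_\gamma(Q_t\|P_t),h_t\}
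\end{equation}
for all $\gamma>1$, and by continuity for $\gamma=1$.

As in \citet{kairouz2015}, we represent the failure probability by two new outputs $\top$ and $\bot$ that reveal the dataset. Let
\[
\overline P_t=(1-h_t)P_t+h_t\mathbf 1_\top\,,\qquad\overline Q_t=(1-h_t)Q_t+h_t\mathbf 1_\bot\,,
\]
where $\mathbf 1_\top$ and $\mathbf 1_\bot$ are point masses. Then
\[
H_\gamma(\overline P_t\|\overline Q_t)=h_t+(1-h_t)H_\gamma(P_t\|Q_t)\geq\max\{H_\gamma(P_t\|Q_t),h_t\}\,,
\]
and the same holds in the opposite order. By \eqref{eq:flat}, the pair $(\overline P_t,\overline Q_t)$ dominates $(U,V)$. By the composition theorem, the product of these pairs dominates the laws of the FSwR trajectories.

Let $\Pi=\prod_t(1-h_t)$. The sequences that contain $\top$ have mass $1-\Pi$ under $\otimes_t\overline P_t$ and mass $0$ under $\otimes_t\overline Q_t$. The sequences that contain $\bot$ have mass $0$ under $\otimes_t\overline P_t$. Hence
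\[
H_\gamma(\otimes_t\overline P_t\|\otimes_t\overline Q_t)=1-\Pi+\Pi\,H_\gamma(\otimes_tP_t\|\otimes_tQ_t)\leq\sum_th_t+H_\gamma(\otimes_tP_t\|\otimes_tQ_t)\,.
\]
The opposite order is handled identically. Setting $\gamma=e^\epsilon$ proves \eqref{eq:T}.

\section{Proof of Theorem \ref{thm:converse}: Converse to Composition}\label{app:converse}

Let $\gamma=e^\epsilon$. For each $t$, choose an event $E_t$ that attains $H_\gamma(P_t\|Q_t)$, and put $x_t=P_t(E_t)$ and $y_t=Q_t(E_t)$. Then $H_\gamma(P_t\|Q_t)=x_t-\gamma y_t\geq0$, so $y\leq x/\gamma$ coordinatewise. We will test the product distributions by counting how many of the events $E_t$ occur.

For a vector $z$ of probabilities, let $E_z$ denote expectation when $S$ is a sum of independent $\mathrm{Bernoulli}(z_t)$ variables. Let $S_{-t}$ be this sum without its $t$th term. Write $\pi_k=\Pr(S=k)$ and $F(z)=\Pr(S\geq2)$, and note that $F$ is nondecreasing in each coordinate. We may retain each event independently with probability $\theta\in[0,1]$ before counting. The hypothesis therefore gives
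\begin{equation}\label{eq:test}
E_{\theta x}[\varphi(S)]-\gamma E_{\theta y}[\varphi(S)]\leq\delta\qquad\text{whenever }0\leq\varphi\leq1\,.
\end{equation}
We also use the following identities, which hold for any function $\psi$:
\begin{equation}\label{eq:derivs}
\partial_{z_t}E_z[\psi(S)]=E_z[\psi(S_{-t}+1)-\psi(S_{-t})]\,,\qquad
z\cdot\nabla E_z[\psi(S)]=E_z\big[S\,(\psi(S)-\psi(S-1))\big]\,.
\end{equation}

\medskip\noindent
{\bf Step 1: If $F(z)\leq1/9$, then}
\begin{equation}\label{eq:newton}
\Pr(S\geq3)\leq\tfrac27\pi_2\qquad\text{and}\qquad\Pr(S\geq2)\leq\pi_1\,.
\end{equation}
The support of $S$ is an interval of integers, and it meets $\{0,1\}$. If $\pi_2=0$, then $F(z)=0$ and \eqref{eq:newton} is immediate. Assume $\pi_2>0$, so that $\pi_1>0$ as well.

The generating polynomial of $S$ has only real roots, so Newton's inequalities give $(k+1)\pi_{k+1}\pi_{k-1}\leq k\pi_k^2$ for $k\geq1$. If $\pi_1<3\pi_2$, then $\pi_0\leq\pi_1^2/(2\pi_2)<4.5\,\pi_2$. This would give $8/9\leq\pi_0+\pi_1<7.5\,\pi_2\leq7.5/9$, which is false. Hence $\pi_2\leq\pi_1/3$.

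Newton's inequalities also show that $(k+1)\pi_{k+1}/\pi_k$ is nonincreasing on the support. It is at most $2/3$ at $k=1$, so $\pi_{k+1}\leq\frac29\pi_k$ for all $k\geq2$. Summing the geometric series gives $\Pr(S\geq3)\leq\frac27\pi_2$. It follows that $\Pr(S\geq2)\leq\frac97\pi_2\leq\pi_1$.

\medskip\noindent
{\bf Step 2: $F(x)\leq1/9$.}
Wherever $F\leq1/9$, \eqref{eq:derivs} and \eqref{eq:newton} give $z\cdot\nabla F=2\pi_2\geq\frac{14}9F$. Integrating along the segment from $z/\gamma$ to $z$ shows that $F(z/\gamma)\leq\gamma^{-14/9}F(z)$ whenever $F(z)\leq1/9$.

Suppose that $F(x)>1/9$, and choose $\theta\in(0,1)$ with $F(\theta x)=1/9$. Applying \eqref{eq:test} to the indicator of $\{S\geq2\}$ gives
\[
\delta\geq F(\theta x)-\gamma F(\theta x/\gamma)\geq\frac{1-e^{-5\epsilon/9}}9\geq\frac{1-e^{-5/9}}9\min\{\epsilon,1\}>\frac{\min\{\epsilon,1\}}{25}\,.
\]
This contradicts the hypothesis. Hence $F(x)\leq1/9$, and \eqref{eq:newton} holds for every $z$ with $0\leq z\leq x$.

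\medskip\noindent
{\bf Step 3: A bounded substitute for the count.}
Let $\varphi(0)=0$, $\varphi(1)=1$, and $\varphi(k)=3$ for $k\geq2$. Define $\Psi(z)=E_z[\varphi(S)-S]$. For $0\leq z\leq x$, \eqref{eq:derivs} and \eqref{eq:newton} give
\[
\partial_{z_t}\Psi=\Pr(S_{-t}=1)-\Pr(S_{-t}\geq2)\geq0\,,\qquad
z\cdot\nabla\Psi-\Psi=\pi_2-3\Pr(S\geq3)\geq0\,.
\]
For the first inequality we applied \eqref{eq:newton} with the coordinate $z_t$ set to zero. Thus $\Psi$ is nondecreasing in each coordinate on this box, and $\Psi(\theta x)/\theta$ is nondecreasing in $\theta\in(0,1]$. It follows that $\gamma\Psi(y)\leq\gamma\Psi(x/\gamma)\leq\Psi(x)$. Applying \eqref{eq:test} to $\varphi/3$ with $\theta=1$, we obtain
\[
3\delta\geq E_x[\varphi(S)]-\gamma E_y[\varphi(S)]=\sum_t(x_t-\gamma y_t)+\Psi(x)-\gamma\Psi(y)\geq\sum_tH_\gamma(P_t\|Q_t)\,.
\]

\section{Proof of Theorem \ref{thm:lower}: Optimality of $\rho$}\label{app:lower}

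First let $T=1$, and write $u=u(\epsilon)$ and $v=v(\epsilon)$. Run FSwR at noise level $c\sigma$ on the antipodal instance, and put $r=2/(c\sigma)$. After an affine change of variables, the first output coordinate has law $\sum_na_n\mathcal N(nr,1)$ under $D$ and law $\mathcal N(0,1)$ under $D'$. This holds under both adjacency relations. The likelihood ratio is
\[
R(y)=\sum_na_ne^{nry-n^2r^2/2}\geq e^{-B^2r^2/2}M(ry)\,.
\]
Fix $u_1>u$ and put $\Delta=(M(u_1)-e^\epsilon)/2>0$. For all sufficiently small $r$, we have $R(y)\geq e^\epsilon+\Delta$ whenever $y\geq u_1/r$. Hence $\dwr(\epsilon;c\sigma)\geq\Delta\,\Phi(-u_1/r)$. Letting $\sigma\to\infty$ and then $u_1\downarrow u$ gives
\begin{equation}\label{eq:lower_exp}
\liminf_{\sigma\to\infty}\sigma^{-2}\log\dwr(\epsilon;c\sigma)\geq-c^2u^2/8\,.
\end{equation}
On the other hand, $0<h(\epsilon;\sigma)\leq\Phi(1/\sigma-v\sigma/2)$, so
\[
\limsup_{\sigma\to\infty}\sigma^{-2}\log h(\epsilon;\sigma)\leq-v^2/8\,.
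\]
Since $c<\rho(\epsilon)$ means $cu<v$, we conclude that $h(\epsilon;\sigma)\to0$ and $\dwr(\epsilon;c\sigma)/h(\epsilon;\sigma)\to\infty$.

For $T>1$, take $\sigma_0=\sigma$. Releasing the later iterates cannot decrease $\dwr$. Changing the first argument of $H_\gamma$ changes its value by at most the total variation distance, and the distance between $P_t$ and $Q_t$ is $h(0;\sigma_t)$. Therefore
\[
\dwor(\epsilon;\bs)\leq h(\epsilon;\sigma)+\sum_{t\geq1}h(0;\sigma_t)\,.
\]
Choose $\sigma_1,\dots,\sigma_{T-1}$ so large that the right-hand side is at most $2h(\epsilon;\sigma)$, and let $\sigma\to\infty$.

\section{Proof of Corollary \ref{cor:boot}: Private Bootstrap}\label{app:boot}

An $r$-GDP mechanism is $nr$-GDP for inputs that differ in $n$ entries \citep{dong2022}. Hence \eqref{eq:group} holds with the Gaussian $g$. Here $q=1$, so $v(s)=s$, and \eqref{eq:rho_bounds} gives $\rho(s)r\leq\rho(\tau)r\leq r'$ for $s\leq\tau$. By \eqref{eq:forward}, every step satisfies \eqref{eq:flat} with $P_t=\mathcal N(r',1)$, $Q_t=\mathcal N(0,1)$, and $h_t=g(r',\tau)$. The product of $T$ such pairs is a Gaussian shift of length $r'\sqrt T$, so the argument that follows \eqref{eq:flat} gives \eqref{eq:boot}.

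Now let $r=\mu/\sqrt T$. For fixed $\tau$ we have $Tg(r',\tau)\leq T\,\Phi(r'/2-\tau/r')\to0$. Letting $T\to\infty$ and then $\tau\downarrow0$ in \eqref{eq:boot} gives $\limsup_T\delta_T(\epsilon)\leq g(\mu,\epsilon)$.

For the reverse inequality, take records in $\{0,1\}$ and release $r$ times the sum of each bootstrap sample plus standard Gaussian noise. This mechanism is $r$-GDP. Let $D$ contain a single $1$ and let $D'$ contain none. The sum of the $T$ outputs, divided by $\sqrt T$, has law $\mathcal N(0,1)$ under $D'$. Under $D$ it is shifted by $\mu$ times the average multiplicity of the differing record. This average tends to $1$ in probability, since the multiplicities are independent with mean $1$ and variance at most $1$. The test that compares this statistic with $\mu/2+\epsilon/\mu$ therefore gives $\liminf_T\delta_T(\epsilon)\geq g(\mu,\epsilon)$.

\end{document}
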